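# Minimax Regret of Context-Based Dynamic Pricing with Online Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** A retailer prices $n$ products for $T$ periods. Demand follows a generalized linear model with $d$ covariates, and the demand parameters form $m$ unknown clusters. Miao, Chen, Chao, Liu, and Zhang (2022) obtained regret $O(d\sqrt{mT}\log T)$ plus a clustering cost that is at least quadratic in $n$. We determine the minimax regret of this problem up to constant factors. Its leading term is $\sqrt{mT}$, with no dimension or logarithmic factor. The clustering cost is nearly linear in $n$ and does not depend on how often each product is viewed. A computationally efficient policy attains this rate by sharing only the price sensitivity across products. A second policy needs no knowledge of the horizon, the clusters, their separation, or the variation of the covariates. It has the same leading term and loses only logarithmic factors in the clustering cost.

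## 1. Introduction

Many products in an online store are viewed too rarely for their demand to be learned separately. Miao et al. (2022) proposed to cluster such products by demand while selling them, and to share data within each cluster. If product $i$ is viewed with probability $q_i$, their main theorem gives regret

$$
O\left(\frac{d^2\log^2(dT)}{\min_i q_i^2}+d\sqrt{mT}\log T\right).\tag{1}
$$

The first term pays for finding the clusters. It is at least of order $d^2n^2$, and a single rarely viewed product can make it arbitrarily large. The second term was argued in that paper to be optimal up to a logarithm. We show that both terms can be reduced, and we find the optimal rate.

### 1.1. Contributions of this paper

Let $\gamma$ be the gap between clusters. Let $c_0$ bound from below the smallest eigenvalue of a product's normalized covariate Gram matrix once the product has $t_0$ views. These three quantities are hidden in (1). Put $\rho:=c_0\gamma^2$ and

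$$
\mathcal R:=\sqrt{mT}+\frac n\rho\log\Big(1+\rho\sqrt{T/n}\Big)+\min\big\{n\sqrt{t_0},\sqrt{nT}\big\}.\tag{2}
$$

First, we give a policy with regret $O(\mathcal R)$ when $T,\rho,t_0$ are known (Theorem 1). It allows any fixed sequence of product views and adaptively chosen covariates.

Second, we prove a lower bound of $\Omega(\mathcal R)$, already for logistic demand and uniform views (Theorem 2). Thus every term of (2) is necessary, including the logarithm.

Third, we give a policy that knows none of $T,m,\gamma,c_0,t_0$ and has regret $O(\sqrt{mT})+\widetilde O(n/\rho+n\sqrt{t_0})$ (Theorem 3). This improves both terms of (1) under the same assumptions.

The gains come from treating the price sensitivity separately from the other parameters. It is the only parameter that requires costly price experiments, and it is a scalar. Each product can learn the rest alone, at a cost no larger in order than the unavoidable cost of finding its cluster.

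### 1.2. Literature review

**Related literature in dynamic pricing.** Broder and Rusmevichientong (2012) proved the $\sqrt T$ lower bound for one product by means of an uninformative price, a device that we also use. Keskin and Zeevi (2014) studied semi-myopic policies.

When price sensitivity depends on the covariates, Ban and Keskin (2021) and Wang et al. (2021) obtained regret $\widetilde O(d\sqrt T)$. Xu and Wang (2024) and Zhao et al. (2024) obtained $\widetilde O(\sqrt{dT})$ with matching lower bounds, the former by combining Newton steps with price perturbations. Chai et al. (2024) reached $\widetilde O(\sqrt T)$ for linear demand with i.i.d. covariates when $T>d^4$. These papers do not treat unknown clusters.

Estimating the price sensitivity from random price shocks is an idea of Nambiar et al. (2019), also used by Bu et al. (2022). Their demand is linear in price. With a nonlinear link the estimate is biased, and we control the bias through online prediction error.

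**Related literature in clustering of bandits.** Comparing confidence balls to form clusters goes back to Gentile et al. (2014). For linear bandits, Li et al. (2019) treated unequal user frequencies. Li et al. (2025) added an exploration phase. In our notation, their regret is $\widetilde O(d\sqrt{mT})$ plus $\widetilde O(nd/(c_0\gamma^2))$ for a known gap, or plus $\widetilde O(nd/(c_0^2\gamma^5))$ for an unknown gap. Lee et al. (2023) and Lu and Zhang (2026) studied clustered contexts with finitely many arms.

For the pricing model, the best guarantees we know are (1) and a variant outlined in Remark 6 of Miao et al. (2022). With known $\gamma$ and balanced views, that variant lowers the first term to $O(dn\log(dT))$, again hiding $\gamma$ and $c_0$.

**Related literature in online learning.** Our demand predictor is the online Newton step of Hazan et al. (2007), in a form for generalized linear models close to that of Jun et al. (2017). Our adaptive policy launches tests at random on many scales. We borrow this idea from nonstationary bandits (Auer et al. 2019, Wei and Luo 2021).

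### 1.3. Organization of the paper

Section 2 states the model. Section 3 gives the policies and the theorems, and Section 4 concludes. The E-Companion contains all proofs.

## 2. Problem Formulation

We use the model of Miao et al. (2022). In period $t$, each product $i\in[n]$ has covariates $x_{i,t}=(1,z_{i,t})$, where $z_{i,t}\in\mathbb R^d$ and $\|z_{i,t}\|\le1$. Covariates may depend on the past. The retailer sees them and posts prices in $[\underline p,\overline p]\subset[0,\infty)$. A customer then views product $i_t$, whose covariates and price we denote by $x_t$ and $p_t$. The purchase indicator $y_t\in\{0,1\}$ has conditional mean

$$
\mu(\theta_{i_t}'u_t)=\mu(\alpha_{i_t}'x_t+\beta_{i_t}p_t),\qquad u_t:=(x_t,p_t).
$$

The link $\mu$ is known. The unknown parameter $\theta_i=(\alpha_i,\beta_i)$ lies in a known compact convex set $\Theta$ on which $\|\theta\|\le L$. We call $\beta_i$ the *slope* of product $i$.

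The sequence $(i_t)$ is arbitrary and unknown, but fixed in advance. By conditioning, this includes independent views with any probabilities $q_i$.

**Regret.** Let $r_t(p)=p\,\mu(\alpha_{i_t}'x_t+\beta_{i_t}p)$, with maximizer $p_t^*$ over $[\underline p,\overline p]$. The regret is
$$R(T)=\mathbb E\sum_{t\le T}\big[r_t(p_t^*)-r_t(p_t)\big].$$

**Cluster of products.** The vectors $\theta_1,\dots,\theta_n$ take at most $m$ distinct values, and distinct values are at least $\gamma$ apart. We may take $\gamma\le2L$.

Throughout, $C$ and $c$ denote positive constants that may change between lines. They and the fixed constants $C_0,\dots,C_3$ depend only on $L,\underline p,\overline p$ and on $L_0,l_1,L_1,L_2$ from Assumption A below. They do not depend on $n,m,d,T,\gamma,c_0,t_0$.

## 3. Pricing Policy and Main Results

Section 3.1 presents the two policies, and Section 3.2 states their guarantees and the lower bound.

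### 3.1. Description of the pricing policy

The *Pooled Slope Pricing* (PSP) policy keeps two kinds of estimates. Each product has its own $\hat\theta_i\in\Theta$, which only needs to predict demand at the prices actually charged. Each product also belongs to a *pool*, which holds a slope estimate $b$ and a counter $k$. A new pool starts with $b=0$ and $k=1$.

**Setting the price.** Let $p^*(a,b)$ maximize $p\mu(a+bp)$ over the price range. Let $p_x^*(a,b)$ be $p^*$ evaluated at the projection of $(a,b)$ onto the convex set $\{(\alpha'x,\beta):\theta\in\Theta\}$. Write $\hat\theta_t$ and $b_t$ for the current estimates of the product and its pool, and define

$$
F_t(p)=p^*_{x_t}\big(\hat\theta_t'(x_t,p)-b_tp,\ b_t\big).
$$

This is the optimal price for the utility line that has slope $b_t$ and agrees with the product's own prediction at $p$. Given $0<\delta_t\le\Delta:=(\overline p-\underline p)/2$, we choose

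$$
\tilde p_t\in[\underline p+\delta_t,\overline p-\delta_t]\quad\text{with}\quad|\tilde p_t-F_t(\tilde p_t)|\le2\delta_t.\tag{3}
$$

Under Assumption A, projecting $F_t$ onto this interval gives a Lipschitz self-map. Bisection finds a point that this map moves by at most $\delta_t$, and such a point satisfies (3).

**Estimating the slope.** We charge $p_t=\tilde p_t+\delta_t\xi_t$, where $\xi_t$ is an independent fair sign. We then compute the signal

$$
Z_t=\frac{y_t\xi_t}{\delta_tG_t(\hat\theta_t)},\qquad
G_t(\theta):=\frac1{2\delta_t}\int_{-\delta_t}^{\delta_t}\dot\mu\big(\theta'(x_t,\tilde p_t+h)\big)\,dh.\tag{4}
$$

**Assigning a product to a pool.** The policy has an integer parameter $H$ and a tolerance $w$. When product $i$ has produced $H^2$ signals, let $\bar Z_i$ be their mean. Let $\Psi$ be an antiderivative of $\mu$. Using all $N$ views of the product since period 1, compute

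$$
\check\theta_i\in\arg\min_{\theta\in\Theta}\ \frac1N\sum_s\big[\Psi(\theta'u_s)-y_s\theta'u_s\big]+(\beta-\bar Z_i)^2,
\qquad
\lambda_i=\lambda_{\min}\Big(\frac1N\sum_sx_sx_s'\Big).\tag{5}
$$

With $1/0=\infty$, products $i$ and $f$ *match* if

$$
|\check\beta_i-\check\beta_f|\le2w
\quad\text{and}\quad
\|\check\theta_i-\check\theta_f\|\le w/\sqrt{\lambda_i}+w/\sqrt{\lambda_f}.\tag{6}
$$

> **Algorithm 1: PSP$(H,w)$**
>
> **Step 0. Initialization.** Give each product an arbitrary $\hat\theta_i\in\Theta$ and a private pool. Then repeat Steps 1–3 in each period. Below, $i=i_t$, this is its $s$-th view since initialization, and its pool has counter $k$.
>
> **Step 1. Pricing.** Set $\delta_t=\Delta k^{-1/4}$, solve (3), and charge $p_t=\tilde p_t+\delta_t\xi_t$.
>
> **Step 2. Updating.** Replace the pool's slope by $\operatorname{Proj}_{[-L,L]}\big(b_t+(Z_t-b_t)/k\big)$ and increase its counter by one. Let $A_s=\min\{\sqrt s,d\}I+\sum uu'$, where the sum is over these $s$ views of $i$. Replace $\hat\theta_i$ by the projection onto $\Theta$, in the $A_s$-norm, of
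> $$\hat\theta_t-l_1^{-1}\big(\mu(\hat\theta_t'u_t)-y_t\big)A_s^{-1}u_t.$$
>
> **Step 3. Assignment.** If $s=H^2$, compute (5). Move $i$ to the oldest shared pool whose founder it matches. If there is none, $i$ founds a new shared pool and moves to it.

Step 1 can be carried out for every product before $i_t$ is revealed. With $H=\infty$, all products stay private. The policy needs only bisection, matrix updates, and convex optimization over $\Theta$.

**Adapting to unknown parameters.** The right $H$ depends on $\rho$. The *Adaptive PSP* (APSP) policy starts with a small $H$ and increases it when there is evidence that slopes are poorly estimated. Checking all products accurately would cost too much, so it audits a random sample of its own decisions.

> **Algorithm 2: APSP**
>
> For $S=1,2,4,\dots$, the *epoch* $S$ consists of periods $S,\dots,2S-1$. Put $J=\log_2(2S)$ and $B_k=2^k\sqrt S$. Perform runs $k=0,1,\dots$ until the epoch ends.
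>
> **Step 1. Starting run $k$.** If $S\le nd^2$ or $4^k\ge n$, start PSP with $H=\infty$ and use it, without audits, for the rest of the epoch. This run is *terminal*. Otherwise start PSP with $H_k=\lceil B_k/n\rceil$ and $w_k^2=C_1J/H_k$, subject to Steps 2 and 3.
>
> **Step 2. Auditing.** For $j=0,\dots,J-1$, put
> $$a_j=L2^{-j/2},\qquad N_j=\lceil C_2dJ2^j\rceil,\qquad \pi_j=2^{-j}/(C_3J^2B_k).$$
> After each period $t$, open audit $(t,j)$ with probability $\pi_j$, independently for each $j$. It covers the next $N_j$ views of product $i_t$. On those views the perturbation is raised to $\Delta/\sqrt d$ if it would be smaller. On completion, the audit raises an *alarm* if the mean of its signals differs from $b_t$ by more than $a_j$.
>
> **Step 3. Stopping.** End the run when an alarm is raised or its $(4^k+1)$-th shared pool is founded. Discard unfinished audits.

### 3.2. Theoretical performance of the algorithms

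We work under the conditions of Miao et al. (2022).

**Assumption A.**

1. For all feasible $x$ and $\theta\in\Theta$, the maximizer $p^*(\alpha'x,\beta)$ is unique and is $L_0$-Lipschitz in $(\alpha'x,\beta)$. For the true parameters it lies in $(\underline p,\overline p)$.
2. On the feasible values of $\theta'(x,p)$, the link is twice continuously differentiable, with $0<l_1\le\dot\mu\le L_1$ and $|\ddot\mu|\le L_2$.
3. For each product and each $N\ge t_0$, its first $N$ views satisfy $\lambda_{\min}(\sum x_sx_s')\ge c_0N$.

Here $t_0\ge1$. By taking traces, A-3 forces $c_0\le1/d$ unless it is vacuous, so we assume this throughout. In particular,

$$
d\le4L^2/\rho.\tag{7}
$$

**Theorem 1.** *Under Assumption A, let $w^2=\rho/49$ and*
$$H=\Big\lceil C_0\rho^{-1}\log\big(2+\rho\sqrt{T/n}\big)+\sqrt{t_0}\Big\rceil$$
*with $C_0$ sufficiently large. Then PSP has regret $R(T)\le C\mathcal R$. With $H=\infty$, it has regret $R(T)\le C\sqrt{nT}$ under A-1 and A-2 alone.*

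**Theorem 2.** *Take the logistic link, prices in $[0,3]$, $\Theta=\{\|\alpha\|\le2,\ -2\le\beta\le-1\}$, and independent uniform views. There are absolute constants $c,c_*>0$ with the following property. Suppose*
$$
d\ge2,\quad\gamma\le c_*,\quad c_0\le c_*/d,\quad t_0\ge16d,\quad2\le m\le\min\{n,(3\gamma)^{-(d+1)}\},\quad T\ge n.
$$
*Then every policy, even one that knows these parameters, has $R(T)\ge c\mathcal R$ on some instance that satisfies Assumption A and has at most $m$ clusters with gap $\gamma$.*

**Theorem 3.** *Under Assumption A, and for sufficiently large $C_1,C_2,C_3$, APSP satisfies, for every $T$,*
$$
R(T)\le C\sqrt{mT}+C\log^5(2T)\,\min\Big\{\frac n\rho+n\sqrt{t_0},\ \sqrt{nT}\Big\}.
$$

The idea behind Theorem 1 is as follows. The fixed-point condition (3) makes regret depend on $\hat\theta_t$ only through its prediction error near the posted price. The same error controls the bias of $Z_t$. Over $N$ views, the squared errors total $O(d\log(1+\sqrt N/d))$, which by (7) fits inside the second term of (2). What remains is one scalar estimation problem per pool. We also allow some products to be misassigned and charge their cost in expectation. This avoids a union bound over products and gives the exact logarithm.

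**Remark 1 (Comparison with (1)).** In the proof of (1), the first term carries a factor of order at least $\rho^{-2}$, and there is an additive $t_0/\min_iq_i$. By Young's inequality, the second term of Theorem 3 is at most
$$C(n/\rho+n\sqrt{t_0})^{4/3}+C\log^{20}(2T)\le C(n^2/\rho^2+nt_0+\sqrt T).$$
So Theorem 3 is never worse in order. The dimension enters our bounds only through $c_0\le1/d$ in the clustering cost.

**Remark 2 (Lower bound of regret).** Remark 5 of Miao et al. (2022) infers a lower bound of $\Omega(d\sqrt{mT})$ from Ban and Keskin (2021), whose price sensitivity varies with the covariates. Theorem 1 shows that this bound does not carry over to a scalar slope with the constants of A-1 and A-2 held fixed. The conditions on $\gamma,c_0,t_0$ and the upper limit on $m$ in Theorem 2 mirror the limits of the model itself: $\gamma\le2L$, $c_0\le1/d$, $t_0>d$, and $m\le(1+2L/\gamma)^{d+2}$.

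**Remark 3 (Clusters of slopes only).** Suppose the slopes take at most $m$ values that are $\gamma$ apart, while the $\alpha_i$ are arbitrary. Drop the second test in (6). Then Theorems 1 and 3 hold without A-3, with $\rho=\min\{\gamma^2,1/d\}$ and $t_0=1$. The only change is in Lemma 5, where a cluster is now identified as the unique slope value within $3w$ of $\check\beta_f$.

## 4. Conclusion

The minimax regret of pricing with online clustering has order (2), and sharing one scalar per cluster is enough to attain it. Two questions remain open. We do not know whether any of the extra logarithms in Theorem 3 is necessary when the gap is unknown. Our analysis also does not cover product views that react to past prices.

---

# E-Companion

We use two published inequalities.

- **(P)** (Pinelis 1994, Theorem 3.5.) A sum of $N$ martingale differences in a Euclidean space, each of norm at most $b$, has norm at most $b\sqrt{2N\zeta}$ with probability at least $1-2e^{-\zeta}$.
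- **(BH)** (Bretagnolle–Huber; Lattimore and Szepesvári 2020, Theorem 14.2.) For probability measures $P_0,P_1$ and any event $A$, $P_0(A)+P_1(A^c)\ge\frac12e^{-\mathrm{KL}(P_0\|P_1)}$.

## EC.1. Proof of Theorem 1

Let $\mathbb E_t$ denote expectation given everything determined before $\xi_t$ is drawn. Define

$$
\eta_t=y_t-\mu(\theta_{i_t}'u_t),\qquad v_t=b_t-\beta_{i_t},\qquad D(N)=d\log(1+\sqrt N/d),
$$

and define $e_t\ge0$ by

$$
e_t^2=\mathbb E_t\big[((\hat\theta_t-\theta_{i_t})'u_t)^2\big]
=\big((\hat\theta_t-\theta_{i_t})'(x_t,\tilde p_t)\big)^2+\delta_t^2(\hat\beta_t-\beta_{i_t})^2.
$$

The function $D$ is increasing and concave in $N$, increasing in $d$, and at most $\sqrt N$. For an assigned product put

$$
Q_i=(\check\beta_i-\beta_i)^2+\lambda_i\|\check\alpha_i-\alpha_i\|^2,
$$

and put $Q_i=0$ otherwise. Call $i$ *accurate* if $Q_i\le w^2$. Let $T_i$ count the views of product $i$, and let $M_g$ count the periods in which pool $g$ is used.

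We first derive the theorem from Lemmas 1–5 below. Give the private pool of $i$ the reference slope $\beta_i$, and give shared pools the references of Lemma 5(c). Since $\sum_t\delta_t^2\le2\Delta^2\sum_g\sqrt{M_g}$, Lemmas 1, 2, and 4 yield

$$
R(T)\le C\Big(nD(T/n)+\mathbb E\sum_g\sqrt{M_g}+\sum_iT_i\,\mathbb E\big[Q_i\mathbf 1\{Q_i>w^2\}\big]\Big).\tag{8}
$$

If $H=\infty$, only private pools exist and the last sum vanishes. This gives $R(T)\le C\sqrt{nT}$ without Lemma 5.

Now take the stated $H$ and $w$, and put $K=\rho\sqrt{T/n}$. Apply Lemma 3 to the first $H^2$ views of $i$, on which $\delta_t^2\ge\Delta^2/H$. Apply (P) to $\sum\eta_su_s$ over the same views. Lemma 5(a) then gives

$$
\mathbb P\big(Q_i>C(1+\zeta)/H\big)\le5e^{-\zeta}\qquad\text{for all }\zeta>0.
$$

Hence $\mathbb P(Q_i>w^2)\le Ce^{-cHw^2}$. Integrating the tail gives $\mathbb E[Q_i\mathbf 1\{Q_i>w^2\}]\le CH^{-1}e^{-cHw^2}$. For large $C_0$, we have $e^{-cHw^2}\le(2+K)^{-2}$ and $H^{-1}\le\rho$. We now bound the terms of (8).

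- By (7), $nD(T/n)\le C(n/\rho)\log(1+K)$.
- Private pools contribute
$$\sum_i\min\{\sqrt{T_i},H\}\le\min\{\sqrt{nT},nH\}\le C\frac n\rho\min\{K,\log(2+K)\}+2\min\{\sqrt{nT},n\sqrt{t_0}\}.$$
- By Lemma 5(b), the expected number of shared pools is at most $m+Cn(2+K)^{-2}$. By the Cauchy–Schwarz and Jensen inequalities, they contribute at most
$$\sqrt{mT}+C\frac n\rho\cdot\frac K{2+K}.$$
- The last sum is at most $CT\rho(2+K)^{-2}=C(n/\rho)K^2/(2+K)^2$.

Each function of $K$ above is at most $C\log(1+K)$. Therefore $R(T)\le C\mathcal R$. $\square$

It remains to prove the lemmas. For use in Theorem 3, we state them for a general *run*. A run is an execution of Algorithm 1 that starts afresh at any period, lasts at most $S$ periods, and may be ended at a stopping time. Each $\delta_t$ may be raised to any value at most $\Delta$ that is determined before $\xi_t$. Statements are conditional on the history at the start of the run, and sums include only periods of the run unless stated otherwise.

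**Lemma 1.** *For any product and any $N$, the sum over its first $N$ views in the run satisfies*
$$\mathbb E\exp\Big(c\sum_se_s^2\Big)\le\exp(CD(N)).$$
*Consequently, over all products, $\mathbb E\sum_te_t^2\le CnD(S/n)$.*

*Proof.* Index the product's views by $s$. Put $h_s=\hat\theta_s-\theta_i$, $\omega_s=h_s'u_s$, $\nu_s=\min\{\sqrt s,d\}$, and $A_0=0$. The residual $\mu(\hat\theta_s'u_s)-y_s$ is bounded by a constant, and A-2 gives
$$(\mu(\hat\theta_s'u_s)-y_s)\,\omega_s\ge l_1\omega_s^2-\eta_s\omega_s.$$
Projection does not increase the $A_s$-distance to $\theta_i$, so
$$
\|h_{s+1}\|_{A_s}^2\le\|h_s\|_{A_s}^2-2\omega_s^2+\frac2{l_1}\eta_s\omega_s+Cu_s'A_s^{-1}u_s.
$$
Also $\|h_s\|_{A_s}^2\le\|h_s\|_{A_{s-1}}^2+\omega_s^2+4L^2(\nu_s-\nu_{s-1})$. With $X_s:=\omega_s^2-2\eta_s\omega_s/l_1$, telescoping gives
$$
\sum_{s\le N}X_s\le4L^2\nu_N+C\sum_{s\le N}u_s'A_s^{-1}u_s.
$$

For $s\le d^2$, the last summand is at most $C/\sqrt s$. For $s>d^2$, we have $A_s=A_{s-1}+u_su_s'$, so the summand equals
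$$1-\det A_{s-1}/\det A_s\le\log(\det A_s/\det A_{s-1}).$$
These later terms occur only if $N>d^2$, and they total at most $(d+2)\log(1+CN/d^2)$. Since $\nu_N\le D(N)/\log2$, we obtain $\sum_{s\le N}X_s\le CD(N)$ on every path.

Finally, $\mathbb E_sX_s=e_s^2$, $|X_s|\le C$, and $\mathbb E_sX_s^2\le Ce_s^2$. For small $c$, the inequality $e^x\le1+x+x^2$ on $[-1,1]$ gives $\mathbb E_s\exp(-2cX_s)\le\exp(-ce_s^2)$. Thus $\exp(c\sum e_s^2-2c\sum X_s)$ is a supermartingale, which proves the first claim. The second follows from Jensen's inequality and the concavity of $D$. $\square$

**Lemma 2.** *In every period,*
$$
r_t(p_t^*)-r_t(p_t)\le C(e_t^2+v_t^2+\delta_t^2),\qquad|Z_t|\le\frac1{l_1\delta_t},\qquad|\mathbb E_tZ_t-\beta_{i_t}|\le Ce_t.
$$

*Proof.* Write $\theta=\theta_{i_t}$. The first argument of $p^*_{x_t}$ in $F_t(\tilde p_t)$ differs from $\alpha'x_t$ by $(\hat\theta_t-\theta)'(x_t,\tilde p_t)-v_t\tilde p_t$. By A-1 and (3),
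$$|p_t-p_t^*|\le3\delta_t+L_0\big(e_t+(1+\overline p)|v_t|\big).$$
The derivative of $r_t$ vanishes at $p_t^*$, and its second derivative is bounded. This proves the first claim. The second follows from $G_t\ge l_1$.

For the third, the fundamental theorem of calculus gives $\mathbb E_t[y_t\xi_t]=\delta_t\beta G_t(\theta)$. Hence $\mathbb E_tZ_t=\beta G_t(\theta)/G_t(\hat\theta_t)$. By A-2,
$$|G_t(\theta)-G_t(\hat\theta_t)|\le L_2\max_\pm|(\hat\theta_t-\theta)'(x_t,\tilde p_t\pm\delta_t)|\le\sqrt2L_2e_t.\qquad\square$$

**Lemma 3.** *Fix $\delta\in(0,\Delta]$ and a set $W$ of $N$ views among the first $M$ views of product $i$ from the start of the run. With probability at least $1-3e^{-\zeta}$, the following holds. If the run covers $W$ and $\delta_t\ge\delta$ on $W$, then*
$$
\Big(\frac1N\sum_{t\in W}Z_t-\beta_i\Big)^2\le C\,\frac{\zeta\delta^{-2}+D(M)}N.
$$

*Proof.* Apply (P) to $(Z_t-\mathbb E_tZ_t)\mathbf 1\{\delta_t\ge\delta\}$ for $t\in W$, setting the terms to zero after the run ends. With probability at least $1-2e^{-\zeta}$, their squared mean is at most $C\zeta/(N\delta^2)$.

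By Lemma 2 and Cauchy–Schwarz, the squared mean of $\mathbb E_tZ_t-\beta_i$ is at most $CN^{-1}\sum_We_t^2$. By Lemma 1 and Markov's inequality, this is at most $C(D(M)+\zeta)/N$ with probability at least $1-e^{-\zeta}$. $\square$

**Lemma 4.** *Give each pool a reference slope in $[-L,L]$, determined by the true parameters and the history before its first use. Let $\beta_t^\circ$ be the reference of the pool used in period $t$. Then*
$$
\mathbb E\sum_tv_t^2\le C\,\mathbb E\Big[\sum_g\sqrt{M_g}+\sum_te_t^2+\sum_t(\beta_{i_t}-\beta_t^\circ)^2\Big].
$$

*Proof.* Index the uses of one pool by $k$, and put $h_k=b_k-\beta^\circ$. The update gives $h_{k+1}^2\le(h_k+(Z_k-b_k)/k)^2$. Multiplying by $k$ and rearranging,
$$
h_k^2\le(k-1)h_k^2-kh_{k+1}^2+2h_k(Z_k-\beta^\circ)+(Z_k-b_k)^2/k.
$$
The last term is at most $C/\sqrt k$, because the perturbation is at least $\Delta k^{-1/4}$. Sum over uses and pools, return to calendar time, and take conditional expectations:
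$$
\mathbb E\sum_th_t^2\le2\,\mathbb E\sum_th_t(\mathbb E_tZ_t-\beta_t^\circ)+C\,\mathbb E\sum_g\sqrt{M_g}.
$$
Now use $2ha\le h^2/2+2a^2$, the bias bound in Lemma 2, and $v_t=h_t+\beta_t^\circ-\beta_{i_t}$. $\square$

**Lemma 5.** *The following hold on every path.*

*(a) An assigned product has $Q_i\le C\big((\bar Z_i-\beta_i)^2+Y_i\big)$, where $Y_i=\|N^{-1}\sum_s\eta_su_s\|$ is computed over the views used in (5).*

*(b) The number of shared pools is at most $m$ plus the number of inaccurate products.*

*(c) If $H^2\ge t_0$ and $w^2\le\rho/49$, each shared pool has a reference $\beta^\circ$, determined at its founding, such that every member $i$ satisfies*
$$(\beta_i-\beta^\circ)^2\le36\,Q_i\mathbf 1\{Q_i>w^2\}.$$

*Proof.* (a) Put $h=\check\theta_i-\theta_i$. Compare the objective in (5) at $\check\theta_i$ and at $\theta_i$. Since $\ddot\Psi\ge l_1$ and $\|h\|\le2L$,
$$
\frac{l_1}{2N}\sum_s(h'u_s)^2+(\check\beta_i-\bar Z_i)^2\le(\beta_i-\bar Z_i)^2+2LY_i.
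$$
This bounds $(\check\beta_i-\beta_i)^2$ as required. It then bounds the other part of $Q_i$, because
$$
\lambda_i\|\check\alpha_i-\alpha_i\|^2\le\frac2N\sum_s(h'u_s)^2+2\overline p^2(\check\beta_i-\beta_i)^2.
$$

(b) The first coordinate of $x$ is 1, so $\lambda_i\le1$. An accurate assigned product therefore has $|\check\beta_i-\beta_i|\le w$ and $\|\check\theta_i-\theta_i\|\le w/\sqrt{\lambda_i}$. Two such products from the same cluster match. Hence each cluster has at most one accurate founder.

(c) By A-3, every assigned product has $\lambda_i\ge c_0$. An accurate member $i$ of the pool founded by $f$ therefore satisfies
$$
\|\theta_i-\check\theta_f\|\le3w/\sqrt{c_0}<\gamma/2,\qquad|\beta_i-\check\beta_f|\le3w.
$$
At most one cluster parameter satisfies these two conditions. Let $\beta^\circ$ be its slope if it exists, and let $\beta^\circ=\check\beta_f$ otherwise. Accurate members have $\beta_i=\beta^\circ$. Any other member has $|\beta_i-\beta^\circ|\le\sqrt{Q_i}+2w+3w\le6\sqrt{Q_i}$. $\square$

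## EC.2. Proof of Theorem 2

All constants in this section are absolute, and $c_*\le1/2$. It suffices to prove a lower bound for each term of (2) separately.

**Demand.** Define $f(a)>1$ by $f+\log(f-1)=a$. For the logistic link, the first-order condition gives $p^*(a,\beta)=f(a)/|\beta|$. The feasible values satisfy $|a|\le3$. There $1<f<3$ and $\dot f=(f-1)/f\in(0,2/3)$, and $f$ is strictly convex. Thus A-1 and A-2 hold.

The logarithm of revenue has second derivative at most $-1/p^2\le-1/9$, and the optimal revenue is at least $\mu(-5)$. Hence

$$
r_t(p_t^*)-r_t(p)\ge c(p-p_t^*)^2.\tag{9}
$$

**Covariates.** Let $\mathbf e_k$ be the unit vectors of $\mathbb R^d$. For $\sigma\in(0,1/2]$, put
$$z^0=0,\qquad z^1=\mathbf e_1,\qquad z^2=\tfrac12\mathbf e_1+\sigma\mathbf e_2,\qquad z^k=\mathbf e_k\quad(3\le k\le d).$$
The successive views of each product cycle through a list with $d$ copies of each of $z^0,z^1,z^2$ and one copy of every other $z^k$. In the *delayed* design, each product first has $\lfloor t_0/2\rfloor$ views at $z^0$.

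For any values $s_0,\dots,s_d$, the equations $\phi'(1,z^k)=s_k$ have the unique solution

$$
\phi_0=s_0,\qquad\phi_2=\frac{s_2-(s_0+s_1)/2}\sigma,\qquad\phi_k=s_k-s_0\quad(k\ne0,2).\tag{10}
$$

Thus $\|\phi\|^2\le C(d+\sigma^{-2})\sum_{k\le2}s_k^2+2\sum_{k\ge3}s_k^2$. The average of $(\phi'x)^2$ over a cycle is at least $\frac14\sum_{k\le2}s_k^2+\frac1{4d}\sum_{k\ge3}s_k^2$.

In either design, complete cycles cover at least $N-t_0/2-4d\ge N/4$ of the first $N\ge t_0$ views. So for an absolute constant $c_1>0$, A-3 holds whenever
$$c_0\le c_1\min\{1/d,\sigma^2\}.$$
We take $c_*\le c_1/2$, so that $\sigma=1/2$ is always allowed.

**Instances.** Partition the products into *units*. All products in a unit receive the same one of the two parameters

$$
\theta^0=(\alpha,-1),\qquad\theta^1=(\alpha+\epsilon\phi,\,-1-\epsilon),\tag{11}
$$

where $\alpha$ and $\phi$ may depend on the unit. We *count* an initial segment of each unit's views, and require $\phi'x=f(\alpha'x)$ on counted views. Lemma 6 below shows that some choice of parameters has

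$$
R(T)\ge c\,\epsilon^{-2}\sum_{\text{units}}\mathbb E\log(1+N\epsilon^4),\tag{12}
$$

where $N$ is the unit's number of counted views. By the Paley–Zygmund inequality, a binomial variable with mean at least $1/2$ reaches half its mean with probability at least $1/12$. We use this to bound $N$ from below in each case.

*The second term of (2).* Let each product be a unit, and count all views. Take $\alpha=(0,\mathbf e_1)$ and set
$$
\chi=\frac{f(0)+f(1)}2-f(1/2)\in(0,1),\qquad
\epsilon^2=\max\Big\{\frac\rho{c_1\chi^2},\ \frac{\sqrt{n/T}}{100}\Big\},\qquad
\sigma=\min\Big\{\frac12,\frac{\chi\epsilon}\gamma\Big\}.
$$
For small $c_*$, we have $\epsilon\le1/10$. Also $c_1\sigma^2\ge c_0$, so A-3 holds. By (10),
$$\phi=\big(f(0),\,f(1)-f(0),\,-\chi/\sigma,\,0,\dots,0\big).$$
Since $\epsilon\chi/\sigma=\max\{2\chi\epsilon,\gamma\}\in[\gamma,1/2]$, the two parameters lie in $\Theta$ and are at least $\gamma$ apart. There are at most two clusters, and (12) gives
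$$R(T)\ge cn\epsilon^{-2}\log(1+\epsilon^4T/n).$$

Put $K=\rho\sqrt{T/n}$. If the second entry defines $\epsilon^2$, this bound is at least $c\sqrt{nT}=c(n/\rho)K$. Otherwise $K\ge c$, and it is at least $c(n/\rho)\log(1+cK^2)$. In both cases,

$$
R(T)\ge c(n/\rho)\log(1+K).\tag{13}
$$

*The first term.* Let $\epsilon=(m/T)^{1/4}$. If $6\epsilon>\gamma$, then $K\le\gamma^2\sqrt{T/m}\le36$, and (13) already gives $c\sqrt{nT}\ge c\sqrt{mT}$.

Otherwise take $\sigma=1/2$, form $m$ units of at least $\lfloor n/m\rfloor$ products, and count all views. By a volume argument, the unit ball of $\mathbb R^{d+1}$ contains $m$ points at mutual distance at least $3\gamma$. Use them as the units' vectors $\alpha$.

In (10) we have $|\phi_0|\le3$, $|\phi_2|\le4$, and $|\phi_k|\le|\alpha_k|$ for the other $k$. Hence $\|\theta^1-\theta^0\|\le6\epsilon\le\gamma$. Every choice in (11) therefore gives $m$ clusters in $\Theta$ with gap $\gamma$. Each unit has at least $T/(2m)$ expected views, so (12) gives $cm\epsilon^{-2}=c\sqrt{mT}$.

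*The third term.* Use the delayed design with $\sigma=1/2$. Let each product be a unit, and count only its first $\lfloor t_0/2\rfloor$ views. Take
$$\alpha=0,\qquad\epsilon=\tfrac1{10}\min\{t_0,T/n\}^{-1/4},\qquad\phi=(f(0),\gamma/\epsilon,0,\dots,0).$$
Counted views have $z=0$, so $\phi'x=f(0)$ on them. The two parameters lie in $\Theta$ and are at least $\gamma$ apart. With probability at least $1/12$, we have $N\ge\frac14\min\{t_0,T/n\}$. Thus (12) gives $c\min\{n\sqrt{t_0},\sqrt{nT}\}$. $\square$

**Lemma 6.** *If the parameters in (11) lie in $\Theta$ and $\epsilon>0$, then for every policy some choice of them satisfies (12).*

*Proof.* Choose each unit's parameter by an independent fair coin. Fix one unit, and condition on the view sequence and on the other coins. On a counted view with $a=\alpha'x$, the optimal price under $\theta^0$ is $f(a)$. Under $\theta^1$ it is
$$
\frac{f(a+\epsilon f(a))}{1+\epsilon}\le f(a)\frac{1+2\epsilon/3}{1+\epsilon}\le f(a)-\frac\epsilon6.
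$$

Let $X=\sum(p_t-f(\alpha'x_t))^2$, summed over the $N$ counted views. Let $P_0,P_1$ be the laws of the history through the last of them. The two utilities at price $p$ differ by $\epsilon(f(a)-p)$. Logistic Bernoulli laws with utilities $s_1,s_2$ have divergence at most $(s_1-s_2)^2/8$. By the chain rule,
$$\mathrm{KL}(P_0\|P_1)\le y:=\epsilon^2\mathbb E_0X/8.$$

Let $A=\{X\ge N\epsilon^2/144\}$. On $A^c$, the triangle inequality in $\mathbb R^N$ shows that the squared distance from the posted prices to the optimal prices under $\theta^1$ is at least $N\epsilon^2/144$. By (9) and (BH), the two expected regrets on counted views sum to at least
$$
c\big(\mathbb E_0X+N\epsilon^2e^{-y}\big)\ge c\,\epsilon^{-2}\min_{y\ge0}\big(y+N\epsilon^4e^{-y}\big)\ge c\,\epsilon^{-2}\log(1+N\epsilon^4).
$$
Average over the coins and the views, and sum over units. $\square$

## EC.3. Proof of Theorem 3

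Put $\tau=1/\rho+\sqrt{t_0}$. We show that epoch $S$, possibly cut off at $T$, has regret at most

$$
C\sqrt{mS}+CJ^4\min\{n\tau,\sqrt{nS}\}.\tag{14}
$$

Summing over $S=1,2,4,\ldots\le T$ then proves the theorem.

If $S\le nd^2$, the second part of Theorem 1 bounds the regret by $C\sqrt{nS}\le Cnd$, and (7) gives (14). So assume $S>nd^2$. Then $nd\le C\min\{n\tau,\sqrt{nS}\}$. The terminal run has index $\bar k=\lceil\log_4n\rceil\le J$, and $\sqrt{nS}\le B_{\bar k}\le2\sqrt{nS}$.

Let $I_k$ be the event that run $k$ takes place. Let $R_k$ be its expected regret, and let $V_k=\sum v_t^2$ over its periods. A run that does not take place contributes zero. By Theorem 1, $R_{\bar k}\le CB_{\bar k}\mathbb P(I_{\bar k})$.

A run $k<\bar k$ uses at most $4^k$ shared pools, so

$$
\sum_g\sqrt{M_g}\le nH_k+\sqrt{4^kS}\le2B_k+n.\tag{15}
$$

Given $I_k$, audits add at most $S\sum_j\pi_jN_j\Delta^2/d\le CS/B_k\le CB_k$ to the expectation of $\sum\delta_t^2$. Also $D(S)\le dJ$. Lemmas 1 and 2 therefore give

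$$
R_k\le C\,\mathbb EV_k+C(B_k+ndJ)\,\mathbb P(I_k).\tag{16}
$$

Define
$$B^*=n\max\{49C_1J/\rho,\ \sqrt{t_0},\ dJ\}\le CJn\tau.$$
Lemma 7 below provides events $\mathcal E_k$ with $\mathbb P(\mathcal E_k^c)\le CS^{-3}$. We split the runs according to their size relative to $B^*$.

**Nonterminal runs with $B_k<B^*$.** By Lemma 7(c), (16), and $V_k\le4L^2S$, each has $R_k\le C(J^3B_k+ndJ^2)$. There are at most $J$ such runs, and $B_k$ grows geometrically. Their total regret is at most
$$
CJ^3\min\{B^*,\sqrt{nS}\}+CndJ^3\le CJ^4\min\{n\tau,\sqrt{nS}\}.
$$

**The remaining runs.** Let $k<\bar k$ and $B_k\ge B^*$. Then $H_k^2\ge t_0$ and $w_k^2\le\rho/49$, so Lemma 5(c) applies. On $\mathcal E_k$ all products are accurate, so each product's slope equals its pool's reference. Lemmas 1 and 4, together with (15) and $B_k\ge ndJ$, give

$$
\mathbb EV_k\le C'B_k\mathbb P(I_k)+CS^{-2}.\tag{17}
$$

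The constant $C'$ does not depend on $C_3$, because those lemmas allow any increase in the perturbations. By (16), $R_k\le CB_k\mathbb P(I_k)+CS^{-2}$.

Let $k^*$ be the least $k\ge0$ with $B_k\ge\max\{B^*,\sqrt{mS}\}$, and consider $k^*\le k<\bar k$. On $\mathcal E_k$, at most $m\le4^k$ shared pools are founded, so the run can end early only by an alarm. By Lemma 7(b), an alarm requires an opened audit $(t,j)$ with $|v_t|>3a_j/4$. The value $v_t$ is fixed before the audit coins are tossed, and
$$\sum_j\pi_j\mathbf 1\{a_j<4|v_t|/3\}\le\frac{4v_t^2}{L^2C_3B_k}.$$
With $C_3\ge\max\{1,16C'/L^2\}$, (17) yields
$$
\mathbb P(I_{k+1})\le\mathbb P(\mathcal E_k^c)+\frac{4\,\mathbb EV_k}{L^2C_3B_k}\le\frac14\mathbb P(I_k)+CS^{-2}.
$$
Thus $\mathbb P(I_k)\le\min\{1,4^{k^*-k}\}+CS^{-2}$ for all $k\le\bar k$. The remaining runs, including the terminal one, have total regret at most
$$
C+C\sum_{k\le\bar k}B_k\min\{1,4^{k^*-k}\}\le CB_{\min\{k^*,\bar k\}}\le C\sqrt{mS}+C\min\{B^*,\sqrt{nS}\}.
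$$
This proves (14). $\square$

**Lemma 7.** *Let $S>nd^2$ and $k<\bar k$. For sufficiently large $C_1,C_2$ and any fixed $C_3\ge1$, there is an event $\mathcal E_k$ with $\mathbb P(\mathcal E_k^c)\le CS^{-3}$ on which the following hold in run $k$:*

*(a) every product is accurate;*

*(b) the mean signal of every completed audit $(t,j)$ is within $a_j/4$ of $\beta_{i_t}$;*

*(c) $V_k\le C(J^3B_k+ndJ^2)$.*

*Proof.* Put $\zeta=5J$, so that $e^{-\zeta}\le S^{-5}$. We exclude $O(S^2)$ events, each of probability at most $3e^{-\zeta}$.

(a) Apply Lemma 3 to each product's first $H_k^2$ views in the run. This gives $(\bar Z_i-\beta_i)^2\le CJ/H_k$. There are fewer than $2S$ pairs $(i,N)$ for which the $N$-th view of $i$ since period 1 occurs before period $2S$. Apply (P) to each pair. Since $N\ge H_k^2$ at assignment, this gives $Y_i\le C\sqrt J/H_k$. By Lemma 5(a), $Q_i\le C_1J/H_k=w_k^2$ for large $C_1$.

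(b) Apply Lemma 3 to each of the at most $SJ$ possible audits, with $\delta^2=\Delta^2/d$ and $M=S$. The squared error is at most $CdJ/N_j$. For large $C_2$, this is at most $a_j^2/16$.

(c) Say that period $t$ has *scale* $j(t)=j\in\{0,\dots,J-1\}$ if $\sqrt2a_j<|v_t|\le2a_j$. Periods with no scale have $v_t^2\le2L^2/S$ and contribute at most $2L^2$ in total. By (b), audit $(t,j(t))$ raises an alarm if it is opened and completed, since $\sqrt2-1/4>1$.

Fix an integer $u\in[S-1,2S-2]$. Let $\mathcal A_u$ be the set of periods $t$ in the run that have a scale and for which $i_t$ is viewed at least $N_{j(t)}$ times in $(t,u]$. The view sequence is fixed, so membership in $\mathcal A_u$ is determined before the audit coins of period $t$ are tossed. Since $e^\pi(1-\pi)\le1$, the running product
$$\prod_{t\in\mathcal A_u}e^{\pi_{j(t)}}\,\mathbf 1\{(t,j(t))\text{ is not opened}\}$$
is a supermartingale. Hence, except with probability $e^{-\zeta}$, either one of these audits is opened or $\sum_{t\in\mathcal A_u}\pi_{j(t)}\le\zeta$. We require this for all $u$.

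Now let $u+1$ be the last period of the run. No alarm was raised through period $u$, so no audit $(t,j(t))$ with $t\in\mathcal A_u$ was opened. Therefore
$$
\sum_{t\in\mathcal A_u}v_t^2\le4L^2C_3J^2B_k\sum_{t\in\mathcal A_u}\pi_{j(t)}\le CJ^3B_k.
$$
A period of scale $j$ outside $\mathcal A_u$ is among the last $N_j+1$ views of its product in the run. Such periods contribute at most $\sum_j4a_j^2\,n(N_j+1)\le CndJ^2$. Adding the three contributions proves (c). $\square$
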